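\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Sample Complexity of Learning\\ Bisimulation-based Representations from Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisimulation-based methods in reinforcement learning seek representations whose geometry matches the bisimulation metric. Their benefits, including stable value function learning, are usually proved for an exact representation. The amount of data needed to find one has remained unknown, even for tabular problems. We determine it up to logarithmic factors. Suppose that a class $\Phi$ of encoders contains a $\pi$-bisimulation with $K$ abstract state-actions. We give an algorithm that selects an encoder and recovers both the $\pi$-bisimulation metric and the action-value function to average error $\varepsilon$ from
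\[
\widetilde O\!\left(\frac{C K^2\log(2|\Phi|)}{(1-\gamma)^{7/2}\,\varepsilon^2}\right)
\]
offline transitions, where $C$ is an aggregated concentrability coefficient. The bound is independent of the number of states and allows arbitrary stochastic dynamics. A lower bound shows that the dependence on $C$, $K$, $\varepsilon$ and the horizon is optimal, including the fractional exponent $7/2$. This exponent comes from a new inequality for couplings that takes the place of the law of total variance. The lower bound extends to every surrogate within a constant factor of the metric. By comparison, the tabular \textsc{krope} kernel, which couples next states independently, can be learned with about $K/\sqrt{1-\gamma}$ times fewer samples.
\end{abstract}

\section{Introduction}

Offline value function learning depends on how state-action pairs are represented. A widely used principle is to place two pairs close together when they earn similar rewards and lead to similar pairs under the target policy. The $\pi$-bisimulation metric makes this principle precise (Ferns et al., 2004; Castro, 2020), and several deep \textsc{rl} methods train an encoder to reproduce it or a relative of it (Zhang et al., 2021; Castro et al., 2021). Pavse et al.\ (2025) showed that representations that exactly satisfy one such relation, the \textsc{krope} equation, stabilize least-squares policy evaluation (\textsc{lspe}).

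Two difficulties remain, and Pavse et al.\ point out both. First, the representation must itself be learned, and the learning procedure can diverge. Second, the metric compares next-state \emph{distributions}, whereas a dataset from a large environment shows one successor per state. Practical methods therefore assume deterministic or Gaussian dynamics, or replace the optimal coupling of successors by the independent one. It has not been known whether such compromises are statistically necessary. We study the following question:

\begin{center}
\textbf{\textit{How much offline data does it take to learn a bisimulation-based representation?}}
\end{center}

Writing $H=1/(1-\gamma)$, we make the following contributions:
\begin{enumerate}
\item We prove an analogue of the law of total variance for bisimulation metrics (Section~\ref{sec:key}).
\item We show that an unknown encoder and the true metric can be learned from $\widetilde O(CK^2H^{7/2}\log(2|\Phi|)/\varepsilon^2)$ single transitions. \textsc{lspe} on the learned representation is stable and accurate (Sections~\ref{sec:upper} and~\ref{sec:algo}).
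\item We prove a matching $\widetilde\Omega(CK^2H^{7/2}/\varepsilon^2)$ lower bound. It holds with a known encoder, for a single pair of states, and for constant-factor approximation (Section~\ref{sec:lower}).
\item We show that the tabular \textsc{krope} kernel needs only $\widetilde O(CKH^3/\varepsilon^2)$ transitions, which quantifies the statistical benefit of independent coupling (Section~\ref{sec:krope}).
\end{enumerate}

\section{Background}
This section fixes the learning problem and reviews earlier work.

\subsection{Problem Setup and Notation}
Let $\X$ be the state-action space of an \textsc{mdp}. It is finite but may be arbitrarily large. The reward $r:\X\to[0,1]$ is deterministic, and $\gamma\in[1/2,1)$. A fixed target policy $\pi$ induces a Markov chain on $\X$ with rows $P_x$ and initial distribution $\nu$. Its action-value function is $q=(I-\gamma P)^{-1}r$, and its occupancy is $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\nu P^t$.

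For a pseudometric $D$, let $W_D(p,p')$ be the least expected value of $D$ over couplings of $p$ and $p'$. Write $\langle p\otimes p',D\rangle$ for its expected value under the independent coupling. The \emph{$\pi$-bisimulation metric} is the unique solution of
\begin{equation}\label{eq:d}
d(x,y)=|r(x)-r(y)|+\gamma W_d(P_x,P_y).
\end{equation}
An \emph{encoder} is a map $\phi:\X\to[K]$, whose values we call labels. It is a \emph{$\pi$-bisimulation} if $r(x)$ and the law of $\phi(x')$, for $x'\sim P_x$, depend on $x$ only through $\phi(x)$. The letter $c$ denotes a positive absolute constant that may change from line to line.

\subsection{Offline Representation Learning}
The dataset consists of $n$ independent transitions $(x,r(x),x')$, where $x\sim\mu$ and $x'\sim P_x$. The distribution $\mu$ is unknown. Since $\pi$ is known, such a transition is obtained from a logged tuple $(s,a,r,s')$ by drawing $a'\sim\pi(\cdot|s')$. The learner also has a finite class $\Phi$ of encoders.

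\begin{assumption}[Realizability]\label{as:real}
Some $\phi^\star\in\Phi$ is a $\pi$-bisimulation.
\end{assumption}

The learner does not know $\phi^\star$, and the distribution of the next state-action within a label is unrestricted. The \emph{tabular} case is $|\X|=K$ with $\Phi$ containing only the identity.

The \emph{cells} of a pair $(\phi,\phi')$ are the nonempty sets $\{x:\phi(x)=i,\ \phi'(x)=j\}$. The \emph{aggregated chain} on these cells has transitions $\bar P_z(z')=\E_{x\sim\mu}[P_x(z')\mid x\in z]$; if $\mu(z)=0$, we use any one $x\in z$. Let $\bar\rho_{\phi,\phi'}$ be its occupancy when started from $\nu$.

\begin{assumption}[Coverage]\label{as:cov}
For every $\phi\in\Phi$ and every cell $z$ of $(\phi,\phi^\star)$, we have $\bar\rho_{\phi,\phi^\star}(z)\le C\mu(z)$.
\end{assumption}

This is a discounted form of the aggregated concentrability of Jia et al.\ (2024). It holds in three standard settings.
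\begin{itemize}
\item In the tabular case, it is ordinary concentrability, $\rho\le C\mu$.
\item For on-policy data, $\mu=\rho$, it holds with $C=1$ for every $\Phi$. Indeed, summing $\mu=(1-\gamma)\nu+\gamma\mu P$ over cells gives the equation that determines $\bar\rho$.
\item It holds for every $\Phi$ if $\nu\le C\mu$ and $P_x\le C\mu$ for all $x$, the condition of Xie and Jiang (2021). In this case $\bar\rho$ is a mixture of distributions bounded by $C\mu$.
\end{itemize}

\subsection{Related Works}
\paragraph{Estimating Bisimulation Metrics.}
Ferns et al.\ (2011) showed that the metric can be approximated by aggregation and sampling. Tao et al.\ (2025) gave explicit bounds when every state can be sampled repeatedly. The closest result is due to Calo et al.\ (2025), who estimate one distance between tabular chains from on-policy transitions. Specialized to our cost and normalization, their bound is $\widetilde O(K^3H^4/\varepsilon^2)$. We improve the exponents of both $K$ and $H$ to their optimal values, and we allow off-policy data and an unknown encoder. Bayraktar and Han (2023) analyze function approximation for the related bicausal transport problem, using repeated draws from conditional distributions. We know of no earlier lower bound that captures the dependence on $K$ and $H$.

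\paragraph{Representations for Offline \textsc{rl}.}
Independent couplings were introduced to this area by Castro et al.\ (2021, 2023) and underlie \textsc{krope}. Jiang et al.\ (2015) select among nested abstractions. The idea of comparing arbitrary candidates on their pairwise common refinements comes from the value function tournament of Xie and Jiang (2021). Foster et al.\ (2022) and Jia et al.\ (2024) showed that ordinary concentrability is insufficient under value realizability.

\paragraph{Distribution Testing.}
Our selection rule is a weighted $\ell_2$ test of conditional independence, in the spirit of Canonne et al.\ (2018). Weighting by a fractional power of a reference distribution appears in Valiant and Valiant (2017). Our lower bound uses the moment-matching method developed for $\ell_1$ functionals (Cai and Low, 2011; Jiao et al., 2018). The coupling inequality, the weights adapted to it, and the hard Markov chain are new.

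\section{Learning Bisimulation-based Representations}
We first give the inequality that determines the horizon dependence, then the guarantee, and then the algorithm. All proofs are in Appendix~\ref{app:proofs}.

\subsection{A Total Variance Inequality for Couplings}\label{sec:key}
For a distribution $p$ on $[K]$ and a pseudometric $D$, define
\[
\sigma_D^2(p)=\sum_{u,v}\sqrt{p(u)p(v)}\,D(u,v)^2,
\qquad
\Gamma_D(p,p')=\langle p\otimes p',D\rangle-W_D(p,p').
\]
The first quantity acts as a variance: $N$ samples estimate $p$ in $W_D$ to within about $\sigma_D(p)/\sqrt N$. The second is the cost saved by coupling optimally instead of independently. For a single distribution, $\sigma_D^2(p)$ can be of order $KH^2$. On average, however, it can be that large only if coupling saves a lot.

\begin{lemma}\label{lem:key}
Let $D\le H$ be a pseudometric on $[K]$, and let $p,p'$ be independent, identically distributed random distributions on $[K]$. With $J=\lceil\log(K^2H)\rceil$,
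\[
\E\,\sigma_D^2(p)\le KH^{3/2}\Bigl(1+\sqrt{3J\,\E\,\Gamma_D(p,p')}\Bigr).
\]
\end{lemma}

For a bisimulation metric, the average saving is bounded. Averaging (\ref{eq:d}) over $\rho\otimes\rho$ and using $\gamma\rho P\le\rho$ gives $\E\,\Gamma_d(P_x,P_y)\le6$. Hence every $K$-state chain satisfies $\E_{x\sim\rho}\,\sigma_d^2(P_x)=\widetilde O(KH^{3/2})$. Propagating one-step errors costs a further $H^2$ in sample size, which gives $H^{7/2}$. For value functions, the average variance is $O(H)$, and the same reasoning gives $H^3$ (Azar et al., 2013).

\subsection{Accuracy and Stability of the Learned Representation}\label{sec:upper}

\begin{tcolorbox}[colback=gray!10!white,colframe=gray!70!white]
\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:real} and~\ref{as:cov} hold, and let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. There is an absolute constant $c$ such that if
\[
n\ge c\,\frac{CK^2H^{7/2}}{\varepsilon^2}\,\log\frac{2K|\Phi|}{\delta}\,\sqrt{\log(KH)},
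\]
then, with probability at least $1-\delta$, the algorithm of Section~\ref{sec:algo} returns $\hat\phi\in\Phi$ and a pseudometric $\hat d$ on $[K]$ with
\[
\E_{x,y\sim\nu}\bigl|\hat d(\hat\phi(x),\hat\phi(y))-d(x,y)\bigr|\le\varepsilon .
\]
Moreover, \textsc{lspe} with the one-hot features of $\hat\phi$, run on the first half of the data, converges from every initialization to a function $\hat q$ with $\E_{x\sim\nu}|\hat q(\hat\phi(x))-q(x)|\le\varepsilon$.
\end{theorem}
\end{tcolorbox}

Here $x$ and $y$ are independent. Convergence of \textsc{lspe} is a classical property of aggregation (Gordon, 1995); the theorem shows that the selected aggregation has the correct geometry and values. The bound does not involve $|\X|$, so it applies even when no state appears twice in the data.

With an unknown encoder, Assumption~\ref{as:cov} cannot be replaced by $\rho\le C\mu$. The following example adapts the planted-subset idea of Foster et al.\ (2022).

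\begin{proposition}\label{prop:cov}
There are arbitrarily large problems with $K=4$, $|\Phi|=2$ and $\rho\le8\mu$ that satisfy Assumption~\ref{as:real}, on which estimating $d$ to average error $H/50$ with probability $3/4$ requires $n\ge c\sqrt{|\X|}$.
\end{proposition}

\begin{tcolorbox}[colback=blue!10!white,colframe=blue!70!white,title=\textbf{Takeaway \#1: Learnability}]
Under realizability and aggregated coverage, the true bisimulation metric can be learned from single offline transitions. Not knowing the encoder costs at most a factor logarithmic in $|\Phi|$.
\end{tcolorbox}

\subsection{Learning Algorithm}\label{sec:algo}
If $\phi$ is a $\pi$-bisimulation, then no other encoder helps to predict the next $\phi$-label. The algorithm chooses the encoder that comes closest to this property. A pair of encoders has up to $K^2$ cells with $K$ outcomes each, so estimating all their next-label distributions would take about $K^3$ samples. We instead estimate only their total discrepancy from a fitted model.

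Assume $n$ is even. Let $\iota=\log(7K^2|\Phi|^2/\delta)$, and let $B$ be an odd integer in $[16\iota,18\iota]$.

\begin{enumerate}
\item \textbf{Check rewards.} Discard each encoder that gives the same label to two sampled $x$'s with different rewards.
\item \textbf{Fit.} For each remaining $\phi$, use the first half of the data to obtain the reward $\hat r(i)$ and the empirical next-label distribution $\hat p_i$ of each label $i$. Unseen labels receive reward zero and a self-loop. Put $Z_i=\sum_u\sqrt{\hat p_i(u)}$.
\item \textbf{Group.} For each $\phi'\in\Phi$ and each cell $z$ of $(\phi,\phi')$, take the transitions of the second half that start in $z$. In order of appearance, form $2B$ groups of the largest possible common size $N_z$. Let $i(z)$ be the $\phi$-label of $z$, and put $M_i=\sum_{z:i(z)=i}N_z$.
\item \textbf{Score.} For $N_z\ge1$, let $\hat p_z^{(1)},\dots,\hat p_z^{(2B)}$ be the empirical distributions of $\phi(x')$ in these groups. With $i=i(z)$, define
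\begin{align*}
w_z(u)&=\Bigl(Z_i\sqrt{\hat p_i(u)}+\frac1{N_z}+\frac K{M_i}\Bigr)^{-1},\\
T_b&=\sum_{z:N_z\ge1}N_z\sum_u w_z(u)\bigl(\hat p_z^{(2b-1)}(u)-\hat p_i(u)\bigr)\bigl(\hat p_z^{(2b)}(u)-\hat p_i(u)\bigr).
\end{align*}
Let $T(\phi,\phi')$ be the median of $T_1,\dots,T_B$.
\item \textbf{Select.} Return a remaining encoder $\hat\phi$ that minimizes $\max_{\phi'\in\Phi}T(\phi,\phi')$, and the bisimulation metric $\hat d$ of its fitted model $(\hat r,\hat p)$.
\end{enumerate}

The algorithm does not need to know $C$, $\mu$ or $\nu$. Selection involves no bootstrapping, and the final metric is the fixed point of a contraction on $K$ labels.

\section{The Cost of Optimal Coupling}

\subsection{A Matching Lower Bound}\label{sec:lower}

\begin{tcolorbox}[colback=gray!10!white,colframe=gray!70!white]
\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H\ge10^4$, $40\sqrt H\le K\le e^{\sqrt H/4}$, $C\ge24$, $\kappa\ge1$ and $0<\varepsilon\le cH/(\kappa\log^{3/2}K)$. There is a family of tabular problems with common $r$ and $\mu$, with $\nu$ uniform on two states $x_0,y_0$, and with $\rho\le C\mu$, for which the following holds. Any estimator $\hat\Delta$ that satisfies
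\[
d(x_0,y_0)-\varepsilon\le\hat\Delta\le\kappa\,d(x_0,y_0)+\varepsilon
\]
with probability at least $3/4$ on every problem in the family needs
\[
n\ge c\,\frac{CK^2H^{7/2}}{\kappa^2\varepsilon^2\log^3K}.
\]
\end{theorem}
\end{tcolorbox}

Average error $\varepsilon/4$ under $\nu\otimes\nu$ implies error at most $\varepsilon$ on $(x_0,y_0)$. The case $\kappa=1$ therefore matches Theorem~\ref{thm:upper} up to logarithmic factors. For general $\kappa$, the bound applies to estimating any surrogate $d'$ with $d\le d'\le\kappa d$, however it is defined or embedded.

The hard chain moves deterministically for about $\sqrt H$ steps and then makes a random jump. Two copies can be coupled usefully only when they jump at the same time, so copies that fall out of step stay apart for about $H$ steps. A perturbation of size $\theta$ in the jump distributions acts about $\sqrt H$ times within the horizon, and so changes the distance by about $H^{3/2}\theta$. Estimating its size takes about $K^2/\theta^2$ observed jumps. Only one transition in about $C\sqrt H$ is a perturbed jump, which gives the stated bound.

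\subsection{Comparison with Independent Coupling}\label{sec:krope}
For rewards in $[0,1]$, the \textsc{krope} kernel of Pavse et al.\ (2025) is the solution of
\[
k(x,y)=1-|r(x)-r(y)|+\gamma\langle P_x\otimes P_y,k\rangle .
\]
Like $d$, it takes values in $[0,H]$.

\begin{proposition}\label{prop:krope}
In the tabular case with $\rho\le C\mu$, let $\hat k$ be the \textsc{krope} kernel of the empirical chain. If $\varepsilon\in(0,H]$ and $n\ge cCKH^3\log(5K/\delta)/\varepsilon^2$, then $\E_{x,y\sim\nu}|\hat k(x,y)-k(x,y)|\le\varepsilon$ with probability at least $1-\delta$.
\end{proposition}

\begin{tcolorbox}[colback=blue!10!white,colframe=blue!70!white,title=\textbf{Takeaway \#2: Independent Coupling Saves Data}]
Up to logarithms, the metric costs at least $K\sqrt H$ times more data than the tabular \textsc{krope} kernel in the worst case. No surrogate that stays within a constant factor of the metric avoids this cost.
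\end{tcolorbox}

\section{Limitations and Future Work}
Our results concern sample size, and we report no experiments. The algorithm enumerates pairs of encoders, so it does not directly scale to neural networks, and we do not prove convergence of semi-gradient training. We assume deterministic rewards and an exact $\pi$-bisimulation in $\Phi$. The lower bound does not show that $\log|\Phi|$ must multiply the other factors, and it leaves the rate open outside its stated range of $K$. The metric that maximizes over actions is a natural next case.

\section{Conclusion}
We determined the offline sample complexity of learning the $\pi$-bisimulation metric up to logarithmic factors. It is quadratic in the number of abstract state-actions and grows as the $7/2$ power of the horizon. This rate is attainable with an unknown encoder, and the resulting representation supports stable and accurate value function learning. The lower bound gives a statistical reason for the use of independent couplings in practice.

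\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Azar, M. G., Munos, R., and Kappen, H. J. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 2013.
\item Bayraktar, E. and Han, B. Fitted value iteration methods for bicausal optimal transport. arXiv:2306.12658, 2023.
\item Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 2011.
\item Calo, S., Jonsson, A., Neu, G., Schwartz, L., and Segovia-Aguas, J. Distances for Markov chains from sample streams. arXiv:2505.18005, 2025.
\item Canonne, C. L., Diakonikolas, I., Kane, D. M., and Stewart, A. Testing conditional independence of discrete distributions. \emph{STOC}, 2018.
\item Castro, P. S. Scalable methods for computing state similarity in deterministic Markov decision processes. \emph{AAAI}, 2020.
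\item Castro, P. S., Kastner, T., Panangaden, P., and Rowland, M. MICo: Improved representations via sampling-based state similarity for Markov decision processes. \emph{NeurIPS}, 2021.
\item Castro, P. S., Kastner, T., Panangaden, P., and Rowland, M. A kernel perspective on behavioural metrics for Markov decision processes. \emph{TMLR}, 2023.
\item Ferns, N., Panangaden, P., and Precup, D. Metrics for finite Markov decision processes. \emph{UAI}, 2004.
\item Ferns, N., Panangaden, P., and Precup, D. Bisimulation metrics for continuous Markov decision processes. \emph{SIAM Journal on Computing}, 2011.
\item Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\item Gordon, G. J. Stable function approximation in dynamic programming. \emph{ICML}, 1995.
\item Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. Offline reinforcement learning: Role of state aggregation and trajectory data. \emph{COLT}, 2024.
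\item Jiang, N., Kulesza, A., and Singh, S. Abstraction selection in model-based reinforcement learning. \emph{ICML}, 2015.
\item Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 2018.
\item Pavse, B. S., Chen, Y., Xie, Q., and Hanna, J. P. Stable offline value function learning with bisimulation-based representations. \emph{ICML}, 2025. arXiv:2410.01643.
\item Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\item Smale, S. and Zhou, D.-X. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 2007.
\item Tao, Z., Xu, W., and You, X. A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications. \emph{NeurIPS}, 2025.
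\item Valiant, G. and Valiant, P. An automatic inequality prover and instance optimal identity testing. \emph{SIAM Journal on Computing}, 2017.
\item Xie, T. and Jiang, N. Batch value-function approximation with only realizability. \emph{ICML}, 2021.
\item Zhang, A., McAllister, R., Calandra, R., Gal, Y., and Levine, S. Learning invariant representations for reinforcement learning without reconstruction. \emph{ICLR}, 2021.
\end{list}}

\appendix

\section{Background}\label{app:background}
We use the following standard facts. We write $pf$ for the mean of $f$ under $p$.

\paragraph{Transport.}
The distance $W_D$ satisfies the triangle inequality, and $W_D(p,p')=\max_f(pf-p'f)$ over functions that are $1$-Lipschitz for $D$. If $D$ depends only on labels, then $W_D$ equals the transport distance between the label distributions, since any coupling of labels lifts to the underlying space. Comparing costs under each coupling shows that
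\begin{equation}\label{eq:compare}
|D-D'|(x,y)\le h(x)+h(y)+a\ \ \forall x,y
\quad\Longrightarrow\quad
|W_D-W_{D'}|(p,p')\le ph+p'h+a .
\end{equation}

\paragraph{Bisimulation Metrics.}
The solution of (\ref{eq:d}) is a pseudometric with values in $[0,H]$, and $|q(x)-q(y)|\le d(x,y)$ (Ferns et al., 2004; Castro, 2020). Iterating from zero shows that $d$ and $q$ depend only on the labels of any $\pi$-bisimulation. Unrolling (\ref{eq:d}) gives $d(x,y)=\E\sum_t\gamma^t|r(U_t)-r(V_t)|$, where $(U_t,V_t)$ starts at $(x,y)$ and moves by optimal one-step couplings.

\paragraph{Concentration.}
Consider the mean of $N$ independent copies of a centered variable with norm at most $b$ and second moment $V$. For real variables, Bernstein's inequality bounds its absolute value by $\sqrt{2V\iota/N}+b\iota/N$ with probability at least $1-2e^{-\iota}$. In a Hilbert space, the same holds for the norm with $2b\iota/N$ as the last term (Pinelis, 1994; Smale and Zhou, 2007).

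\section{Theoretical Results}\label{app:proofs}

\subsection{Supporting Results for the Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $m(u,v)=\min\{p(u)p'(v),\,p(v)p'(u)\}$. Starting from $p\otimes p'$, move mass $m(u,v)$ from $(u,v)$ to $(u,u)$ for every $u\ne v$. The first marginal is unchanged, and so is the second because $m$ is symmetric. Therefore
\begin{equation}\label{eq:swap}
\Gamma_D(p,p')\ge\sum_{u,v}m(u,v)D(u,v).
\end{equation}

Fix $u,v$. Put $a=\sqrt{p(u)p(v)}$, $\tau=1/(K\sqrt H)$ and $g(u,v)=\E[a\mathbf 1\{a\ge\tau\}]$. When $a\ge\tau$, both probabilities are at least $\tau^2$, so $\ell=\log(p(u)/p(v))$ satisfies $|\ell|\le J$. Divide $[-J,J]$ into $J$ intervals of length two, and define $a',\ell'$ likewise from $p'$. If $a,a'\ge\tau$ and $\ell,\ell'$ lie in the same interval, then
\[
m(u,v)=aa'e^{-|\ell-\ell'|/2}\ge aa'/3 .
\]
By independence and Cauchy--Schwarz over the $J$ intervals, $\E\,m(u,v)\ge g(u,v)^2/(3J)$. With (\ref{eq:swap}), this gives $\sum_{u,v}g^2D\le3J\,\E\,\Gamma_D$. Finally,
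\[
\E\,\sigma_D^2(p)\le\sum_{u,v}(\tau+g)D^2
\le KH^{3/2}+\Bigl(\sum_{u,v}g^2D\Bigr)^{1/2}\Bigl(\sum_{u,v}D^3\Bigr)^{1/2},
\]
and $\sum_{u,v}D^3\le K^2H^3$.
\end{proof}

We next analyze the scores. For this purpose, perform Steps 2--4 for all encoders, including discarded ones. For a cell $z$ of $(\phi,\phi')$, let $p_z$ be the distribution of the next $\phi$-label under $\bar P_z$. For $N_z\ge1$, define
\[
\Delta_z=p_z-\hat p_{i(z)},\qquad
G_z=\sum_uw_z(u)\Delta_z(u)^2,\qquad
g(\phi,\phi')=\sum_{z:N_z\ge1}N_zG_z .
\]
The three terms in the definition of $w_z$ give, with $i=i(z)$,
\begin{equation}\label{eq:weights}
\sum_uw_z(u)\hat p_i(u)\le1,\qquad w_z(u)\le N_z,\qquad \sum_uw_z(u)\le M_i .
\end{equation}

\begin{lemma}\label{lem:score}
For each pair $(\phi,\phi')$, we have $|T(\phi,\phi')-g(\phi,\phi')|\le g(\phi,\phi')/2+80K$ with probability at least $1-e^{-\iota}$.
\end{lemma}
\begin{proof}
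Condition on the first half of the data and on the starting cell of each transition in the second half. The next labels are then independent, with law $p_z$ in cell $z$.

Fix a cell, omit its subscript, and put $g_z=NG$. Let $\xi,\xi'$ be the deviations from $p$ of the two empirical distributions used in $T_b$. The cell contributes
\[
N\sum_uw(\Delta+\xi)(\Delta+\xi')=g_z+N\sum_uw\Delta\xi+N\sum_uw\Delta\xi'+N\sum_uw\xi\xi' .
\]
The last three terms are centered and uncorrelated. Each linear term has variance at most $N\sum_upw^2\Delta^2$. The variance of the last term is the second moment, under $p\otimes p$, of the function $w(u)\mathbf 1\{u=v\}$ after centering in both arguments. It is therefore at most $\sum_uw^2p^2$.

By (\ref{eq:weights}), $\sum_uw^2\Delta^2\le NG=g_z$. Since $wp\le w\hat p_i+w|\Delta|$, it follows that
\[
\max_uwp\le1+\sqrt{g_z},\qquad \sum_uw^2p^2\le2+2g_z .
\]
The variance of the cell's contribution is thus at most $2+4g_z+2g_z^{3/2}$. Summing over at most $K^2$ independent cells gives $\E T_b=g$ and
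\[
\Var T_b\le2K^2+4g+2g^{3/2}\le2K^2+20g+g^2/16\le\tfrac14(g/2+80K)^2 .
\]
By Chebyshev's inequality, each $T_b$ violates the claimed bound with probability at most $1/4$. The $T_b$ are independent, so Hoeffding's inequality shows that their median does so with probability at most $e^{-B/8}\le e^{-\iota}$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $\alpha=152C\iota/n$. With probability at least $1-\delta$, we have $g(\hat\phi,\phi^\star)\le330K$, and every cell $z$ of $(\hat\phi,\phi^\star)$ satisfies:
\begin{enumerate}
\item[(a)] $\bar\rho_{\hat\phi,\phi^\star}(z)\le\alpha(N_z+1)$;
\item[(b)] if $N_z\ge1$, then $\hat r(i(z))$ is the true reward on $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $n_i$ be the first-half count of label $i$, and let $p_i^\star$ be the true next-label distribution for $\phi^\star$. We use three events.
\begin{itemize}
\item For every cell $z$ of every pair, its count in each half is within $y/2+2\iota$ of $y=n\mu(z)/2$. This includes labels, which are the cells of $(\phi,\phi)$.
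\item For $\phi^\star$ and all $i,u$ with $n_i\ge1$, we have $|\hat p_i(u)-p_i^\star(u)|\le\sqrt{2p_i^\star(u)\iota/n_i}+\iota/n_i$.
\item The conclusion of Lemma~\ref{lem:score} holds for every pair.
\end{itemize}
By Bernstein's inequality and a union bound, they all hold except with probability $7K^2|\Phi|^2e^{-\iota}=\delta$.

The second-half count of $z$ is below $2B(N_z+1)$. Hence $n\mu(z)/2\le4B(N_z+1)+4\iota\le76\iota(N_z+1)$, and Assumption~\ref{as:cov} gives (a).

For any pair, if $M_i\ge1$, then label $i$ has second-half count at least $32\iota M_i$. Its expected count in each half is then at least $20\iota M_i$, so
\begin{equation}\label{eq:count}
n_i\ge8\iota M_i .
\end{equation}
In particular, the label occurs in the first half. Rewards are constant on cells of $(\hat\phi,\phi^\star)$, so Step 1 gives (b).

Now consider a pair $(\phi^\star,\phi')$ and a cell with $N_z\ge1$. Here $p_z=p_i^\star$. Put $s=\iota/n_i\le1/(8M_i)$. The second event and $p_i^\star\le\hat p_i+|\Delta_z|$ give
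\[
|\Delta_z|\le\sqrt{2\hat p_is}+\sqrt{2|\Delta_z|s}+s\le\sqrt{2\hat p_is}+|\Delta_z|/2+2s .
\]
Thus $\Delta_z^2\le16\hat p_is+32s^2\le2\hat p_i/M_i+1/(2M_i^2)$. By (\ref{eq:weights}), $G_z\le3/M_i$, and so $g(\phi^\star,\phi')\le3K$.

It follows that $T(\phi^\star,\phi')\le85K$ for every $\phi'$. Since $\phi^\star$ survives Step 1, the selection rule gives $T(\hat\phi,\phi^\star)\le85K$. The third event now yields $g(\hat\phi,\phi^\star)\le330K$.
\end{proof}

\subsection{Supporting Results for the Lower Bound}
We use a single action, so each problem is a Markov chain with rewards. Put $L=8\lceil\sqrt H\rceil$ and $m=\lfloor K/(4L)\rfloor$. The hypotheses of Theorem~\ref{thm:lower} imply
\[
8\sqrt H\le L\le9\sqrt H,\qquad 1\le m\le e^{L/32},\qquad K/8\le mL\le K/4,\qquad 1-\gamma^{L/2}\ge\frac{L}{4H}.
\]

Choose $m$ binary words of length $L/4$ with pairwise Hamming distances at least $L/16$. A greedy choice works, because each word excludes at most an $e^{-L/32}$ fraction of all words by Hoeffding's inequality. Split $\{L/2+1,\dots,L\}$ into $L/4$ pairs, and let word $a$ select one element of each pair. This gives sets $I_1,\dots,I_m$ of size $L/4$ whose uniform distributions have pairwise total variation distance at least $1/4$.

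\paragraph{The base chain.}
The states are $(a,i)$, with \emph{corridor} $a\in[m]$ and \emph{phase} $i\in\{0,\dots,L\}$. The reward is $i/L$. For $i\ge1$, the chain moves to $(a,i-1)$. From $(a,0)$, it jumps uniformly to $[m]\times I_a$.

\begin{lemma}\label{lem:base}
Any two distinct states of the base chain are at distance at least $c_0H$, where $c_0=2^{-13}$.
\end{lemma}
\begin{proof}
Consider one chain with initial phase $i$, and call a time at phase zero a \emph{visit}. A visit at time $s\ne i$ must follow a previous visit $s'$ with $s-s'-1\in(L/2,L]$. This window contains at most one visit. Given the history up to that visit, the required jump has probability at most $4/L$. Hence every $s\ne i$ is a visit with probability at most $4/L$. Being at phase $j$ at time $t$ forces a visit at time $t+j$. So for $t>L$, every phase has probability at most $4/L$.

Now take two states with different phases and couple their chains optimally. Let $\tau$ be their first simultaneous visit. Before $\tau$, at least one chain moves deterministically at each step, so the one-step coupling is unique. The joint law up to $\tau$ is therefore that of two independent chains. For independent chains and $t_0=\lfloor H/2\rfloor-1$,
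\[
\Pr(\tau\le t_0)\le\frac8L+\frac{16(t_0+1)}{L^2}\le\frac14 .
\]
At any $t>L$, their phases are within $L/32$ with probability at most $(L/16+1)\cdot4/L\le1/2$. Thus for $L<t\le t_0$, with probability at least $1/4$ we have $\tau>t$ and a reward gap of at least $1/32$. There are at least $H/4$ such times, and each has $\gamma^t\ge1/2$. The distance is at least $H/1024$.

Two distinct states with equal phases lie in different corridors. They jump simultaneously within $L+1$ steps, and under any coupling their new phases differ with probability at least $1/4$. Their distance is at least $\gamma^{L+1}H/4096\ge c_0H$.
\end{proof}

\paragraph{The perturbed chain.}
Add a second copy of the base chain, with states marked by primes. In it, replace each $(a,0)'$ by $L$ \emph{hubs} with reward zero, one of which is chosen uniformly from $(a,1)'$.

For each $a$, split $[m]\times I_a$ into pairs, each contained in one corridor. This is possible because $L/4$ is even. A \emph{site} consists of a hub of corridor $a$ and one of these pairs, so there are $S=m^2L^2/8$ sites. A hub chooses one of its sites $s$ uniformly and moves to the two primed states of that site with probabilities $(1\pm\theta_s)/2$. The next corridor is uniform for every $\theta$.

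Finally, add zero-reward states $x_0$ and $y_0$ that move uniformly to the states $(a,1)$ and $(a,1)'$, respectively. There are at most $4mL\le K$ states, and we pad to $K$ with unreachable absorbing states. Write $\bar\theta=S^{-1}\sum_s|\theta_s|$.

\begin{lemma}\label{lem:pert}
If $\|\theta\|_\infty\le c_0/(4\sqrt H)$, then $c_1H^{3/2}\bar\theta\le d(x_0,y_0)\le H^{3/2}\bar\theta$, where $c_1=c_0/80$.
\end{lemma}
\begin{proof}
For a state $y$ of the second copy, let $f(y)$ be its distance to the corresponding base state. Deterministic motion in the base chain gives $f((a,i)')=\gamma^{i-1}f((a,1)')$. It also shows that $f((a,1)')$ is $\gamma$ times the average of $f$ over the hubs of corridor $a$. Let $\bar f$ be the average of $f((a,1)')$ over $a$.

For a hub $h$, let $\eta_h$ be the total variation distance between $P_h$ and its unperturbed value. The average of $\eta_h$ over all hubs is $\bar\theta/2$. The next corridor is uniform and the next phase lies in $(L/2,L]$, so
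\[
\gamma^{L-1}\bar f\le P_hf\le\gamma^{L/2}\bar f .
\]

Matching corresponding successors as often as possible gives $f(h)\le P_hf+H\eta_h$. Averaging yields $\bar f\le\gamma^{L/2}\bar f+H\bar\theta/2$, and hence $\bar f\le2H^2\bar\theta/L\le H^{3/2}\bar\theta/4$. For every $y$, it follows that
\[
f(y)\le\bar f+H\|\theta\|_\infty/2\le H^{3/2}\|\theta\|_\infty\le c_0H/4 .
\]

Let $x$ be a base state that does not correspond to $y$. Lemma~\ref{lem:base} and the triangle inequality give
\begin{equation}\label{eq:mismatch}
d(x,y)\ge c_0H-f(y)\ge f(y)+c_0H/2 .
\end{equation}
At hub $h$, every coupling pairs noncorresponding successors with probability at least $\eta_h$. So $f(h)\ge\gamma(P_hf+c_0H\eta_h/2)$, and averaging gives
\[
\bar f\ge\gamma^{L+1}\bar f+\gamma^2c_0H\bar\theta/4 .
\]
Since $1-\gamma^{L+1}\le10/\sqrt H$, we obtain $\bar f\ge\gamma^2c_0H^{3/2}\bar\theta/40$. By (\ref{eq:mismatch}), matching corridors is optimal from $(x_0,y_0)$, so $d(x_0,y_0)=\gamma\bar f$. Both bounds follow, using $\gamma^3\ge1/2$.
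\end{proof}

\begin{lemma}\label{lem:mom}
For every integer $J\ge1$ and $t\in(0,1/2]$, there are symmetric random variables $Y_0,Y_1\in[-J,J]$ with equal moments through order $2J$, such that $\E|Y_0|\le4t^2\sqrt J$ and $|Y_1|\ge t$ always.
\end{lemma}
\begin{proof}
For polynomials $F$ of degree at most $J$, Lagrange interpolation gives
\[
F(t^2)=\sum_{j=0}^J\ell_jF(j^2),\qquad \ell_j=\prod_{0\le l\le J,\ l\ne j}\frac{t^2-l^2}{j^2-l^2}.
\]
We have $\ell_0>0$. For $j\ge1$, the product of the numerators has absolute value at most $t^2(J!)^2/j^2$. The product of the denominators has absolute value $(J-j)!(J+j)!/2\ge(J!)^2/2$. Hence $|\ell_j|\le2t^2/j^2$.

The positive measures $\sum_{\ell_j>0}\ell_j\delta_j$ and $\delta_t+\sum_{\ell_j<0}|\ell_j|\delta_j$ have equal even moments through order $2J$. In particular, they have the same total mass, which is at least one. Normalize them and attach uniform signs to obtain $Y_0$ and $Y_1$. Then $|Y_1|\ge t$, and $\E|Y_0|\le2t^2\sum_{j=1}^J1/j\le4t^2\sqrt J$.
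\end{proof}

\subsection{Main Theoretical Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:select}, with the cells of $(\hat\phi,\phi^\star)$ and their occupancy $\bar\rho$. For $x\in z$, the rows $\bar P_z$ and $P_x$ give the same distribution of the next $\phi^\star$-label. Consequently $r$, $q$ and $d$ are well defined on cells, and $q$ and $d$ satisfy their fixed-point equations in the aggregated chain. Define
\[
D(z,z')=\hat d(i(z),i(z')),\qquad
e(z)=|r(z)-\hat r(i(z))|+\gamma W_{\hat d}(p_z,\hat p_{i(z)}),\qquad
\bar e=\bar\rho e .
\]
Note that $e(z)\le1+\gamma H=H$.

\emph{Step 1: it suffices to show $\bar e\le\varepsilon/(2H)$.}
Let $h=(I-\gamma\bar P)^{-1}e$, so that $\nu h=H\bar e$. Since $W_D(\bar P_z,\bar P_{z'})=W_{\hat d}(p_z,p_{z'})$, the equation for $\hat d$ and the triangle inequality give
\[
\bigl|D(z,z')-|r(z)-r(z')|-\gamma W_D(\bar P_z,\bar P_{z'})\bigr|\le e(z)+e(z').
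\]
Let $a=\max_{z,z'}\{|D-d|(z,z')-h(z)-h(z')\}$. Subtracting the equation for $d$ and applying (\ref{eq:compare}) yields
\[
|D-d|(z,z')\le e(z)+e(z')+\gamma(\bar P_zh+\bar P_{z'}h+a)=h(z)+h(z')+\gamma a .
\]
Thus $a\le\gamma a$, so $a\le0$. The average metric error is at most $2H\bar e$.

With one-hot features, \textsc{lspe} updates its weights by $\vartheta(i)\leftarrow\hat r(i)+\gamma\hat p_i\vartheta$ on observed labels. Using the pseudoinverse of the feature covariance sets the other weights to zero. This is a $\gamma$-contraction, and its limit $\hat q$ is the value function of the fitted model. Because $\hat q$ is $1$-Lipschitz for $\hat d$, the two Bellman equations give $|\hat q-q|\le e+\gamma\bar P|\hat q-q|$ on cells. Hence $|\hat q-q|\le h$, and the average value error is at most $H\bar e$.

\emph{Step 2: the fitted model has small average variance.}
Draw $z,z'$ independently from $\bar\rho$, with labels $i,i'$, and put $A=\E\,D(z,z')\le H$. The equation for $\hat d$ gives
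\begin{align*}
D(z,z')&\le1+\gamma\langle\hat p_i\otimes\hat p_{i'},\hat d\rangle-\gamma\Gamma_{\hat d}(\hat p_i,\hat p_{i'})\\
&\le1+\gamma\langle p_z\otimes p_{z'},\hat d\rangle+e(z)+e(z')-\gamma\Gamma_{\hat d}(\hat p_i,\hat p_{i'}).
\end{align*}
The second line uses that $\hat d$ is $1$-Lipschitz in each argument. Since $\gamma\bar\rho\bar P\le\bar\rho$, we have $\E\langle p_z\otimes p_{z'},\hat d\rangle\le A/\gamma^2$. Taking expectations,
\[
\gamma\,\E\,\Gamma_{\hat d}(\hat p_i,\hat p_{i'})\le1+A(1/\gamma-1)+2\bar e\le3+2\bar e .
\]
Lemma~\ref{lem:key} now gives
\begin{equation}\label{eq:sigma}
\E\,\sigma_{\hat d}^2(\hat p_i)\le cKH^{3/2}\sqrt{(1+\bar e)\log(KH)} .
\end{equation}

\emph{Step 3: the score controls the transport error.}
Fix a cell with $N_z\ge1$ and a function $f$ that is $1$-Lipschitz for $\hat d$. Shift $f$ so that $\sum_u\sqrt{\hat p_i(u)}f(u)=0$. Then $|f|\le H$, and
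\[
Z_i\sum_u\sqrt{\hat p_i(u)}f(u)^2=\frac12\sum_{u,v}\sqrt{\hat p_i(u)\hat p_i(v)}\,(f(u)-f(v))^2\le\sigma_{\hat d}^2(\hat p_i).
\]
Cauchy--Schwarz gives $(\sum_u\Delta_zf)^2\le G_z\sum_uf^2/w_z$. Maximizing over $f$,
\begin{equation}\label{eq:transport}
W_{\hat d}(p_z,\hat p_i)^2\le G_z\Bigl[\sigma_{\hat d}^2(\hat p_i)+KH^2\Bigl(\frac1{N_z}+\frac K{M_i}\Bigr)\Bigr].
\end{equation}

\emph{Step 4: summing over cells.}
By Lemma~\ref{lem:select}, the cells with $N_z=0$ have total $\bar\rho$-mass at most $\alpha K^2$. On the other cells, the reward error is zero and $\bar\rho(z)\le2\alpha N_z$. Summing over the latter cells,
\[
\sum_z\bar\rho(z)G_z\le660\alpha K,\qquad
\sum_z\bar\rho(z)\Bigl(\frac1{N_z}+\frac K{M_{i(z)}}\Bigr)\le4\alpha K^2 .
\]
By (\ref{eq:transport}) and Cauchy--Schwarz,
\[
\bar e\le\alpha K^2H+\sqrt{660\alpha K}\,\sqrt{\E\,\sigma_{\hat d}^2(\hat p_i)+4\alpha K^3H^2}.
\]
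Put $\zeta^2=\alpha K^2H^{3/2}\sqrt{\log(KH)}$. Substituting (\ref{eq:sigma}) gives $\bar e\le c\zeta^2+c\zeta(1+\bar e)$. The assumed sample size makes $\zeta$ at most a sufficiently small constant times $\varepsilon/H\le1$. Rearranging gives $\bar e\le\varepsilon/(2H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the perturbed chains, with $\nu$ uniform on $\{x_0,y_0\}$.

\emph{Step 1: a common data distribution.}
Starting from $y_0$, number the hub visits $0,1,2,\dots$. Visit $j$ occurs no earlier than time $jL/2$, and its location is uniform over the $mL$ hubs. Each hub therefore has occupancy at most
\[
\frac1{2H}\cdot\frac1{mL}\cdot\frac1{1-\gamma^{L/2}}\le\frac2{mL^2}.
\]
Every other state of either copy is visited at most once per pass through a corridor, and each pass uses a uniform corridor. Its occupancy is at most $(1+4H/L)/(2Hm)\le4/(mL)$.

Let $\mu$ give mass $2/(CmL^2)$ to each hub and mass $1/8$ to each of $x_0,y_0$. Spread the remaining mass, which is at least $1/2$, uniformly over the at most $3mL$ other states of the two copies. Since $C\ge24$, we have $\rho\le C\mu$ for every $\theta$.

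\emph{Step 2: two priors.}
Set
\[
J=\lceil\log_2(20S)\rceil,\qquad t=\frac{c_1}{160\kappa\sqrt J},\qquad \beta=\frac{4\varepsilon}{c_1tH^{3/2}} .
\]
Under prior $j\in\{0,1\}$, let the $\theta_s$ be independent copies of $\beta Y_j$, with $Y_j$ from Lemma~\ref{lem:mom}. Both priors satisfy
\[
\|\theta\|_\infty\le\theta_{\max}:=\beta J=\frac{640\,\kappa\varepsilon J^{3/2}}{c_1^2H^{3/2}} .
\]
Since $J=O(\log K)$, the restriction on $\varepsilon$ gives $\theta_{\max}\le c_0/(4\sqrt H)$, so Lemma~\ref{lem:pert} applies. Under prior 1, $d(x_0,y_0)\ge4\varepsilon$ always. Under prior 0, Markov's inequality gives, with probability at least $9/10$,
\[
d(x_0,y_0)\le40H^{3/2}\beta t^2\sqrt J=\varepsilon/\kappa .
\]
For an estimator as in the theorem, the event $\hat\Delta\ge3\varepsilon$ thus has probability at least $3/4$ under prior 1 and at most $1/4+1/10$ under prior 0. The two laws of the dataset must be at total variation distance at least $2/5$.

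\emph{Step 3: the two laws are close for small $n$.}
A transition from a hub reveals a site $s$ and a sign with mean $\theta_s$. Everything in the dataset except these signs has a law that does not depend on $\theta$. Condition on that information. Under either prior, the sign vectors of different sites are then independent.

Suppose a site has $N$ observations. Relative to the uniform distribution on $\{\pm1\}^N$, its sign vector $\omega$ has density
\[
\E\prod_{l=1}^N(1+\theta_s\omega_l)=\sum_{A\subseteq[N]}\E[\theta_s^{|A|}]\prod_{l\in A}\omega_l .
\]
By moment matching, Parseval's identity and Cauchy--Schwarz, the two laws of $\omega$ are at total variation distance at most $\bigl(\sum_{l>2J}\binom Nl\theta_{\max}^{2l}\bigr)^{1/2}$.

The count $N$ is binomial with mean $\lambda=2n/(CLS)$, so $\E\binom Nl\le\lambda^l/l!$. If $\lambda\theta_{\max}^2\le1$, then Jensen's inequality and a sum over sites bound the distance between the dataset laws by
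\[
S\Bigl(\sum_{l>2J}\frac1{l!}\Bigr)^{1/2}\le S\,2^{1-J}\le\frac1{10}.
\]
This contradicts Step 2, so $n>CLS/(2\theta_{\max}^2)$. Substituting $L\ge8\sqrt H$, $S\ge K^2/512$ and the value of $\theta_{\max}$ proves the theorem.
\end{proof}

\subsection{Coverage and Independent Coupling}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
The states are $x_0$, a set $U$ of size $2N$, and four absorbing states $(a,b)\in\{0,1\}^2$. Both encoders give one label to $x_0$ and one to $U$. On $(a,b)$, the first encoder reports $a$ and the second reports $b$. The state $x_0$ moves uniformly to a hidden half $U_0$ of $U$. Rewards vanish outside the absorbing states. There are two worlds.
\begin{itemize}
\item In world 1, the reward at $(a,b)$ is $a$. Each state of $U$ draws $a\sim\mathrm{Ber}(2/3)$. It moves to $(a,a)$ if it lies in $U_0$, and to $(a,0)$ otherwise.
\item In world 2, the reward at $(a,b)$ is $b$. Each state of $U$ draws $b\sim\mathrm{Ber}(1/3)$. It moves to $(b,b)$ if it lies in $U_0$, and to $(1,b)$ otherwise.
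\end{itemize}
Encoder $j$ is a bisimulation in world $j$. Let $\nu$ be uniform on $\{x_0,(0,0)\}$. Let $\mu$ put mass $1/4$ on each of $x_0$, $(0,0)$ and $(1,1)$, and spread the rest uniformly on $U$. Then $\rho\le8\mu$.

The distance $d(x_0,(0,0))=q(x_0)$ differs between the worlds by $\gamma^2H/3\ge H/12$. The two metrics therefore differ by at least $H/24$ on average under $\nu\otimes\nu$, and an estimate with error $H/50$ identifies the world.

Choose $U_0$ uniformly at random. In both worlds, a uniform element of $U$ moves uniformly to $\{(0,0),(1,1),(1,0)\}$, and the rewards agree on the support of $\mu$. Some element of $U$ appears twice in the data with probability at most $n^2/(2N)$. When none does, symmetry shows that the observed elements of $U$ form a uniformly random tuple of distinct elements, whatever their memberships and successors. Each dataset law is thus within $n^2/(2N)$ of one common law. Identifying the world with probability $3/4$ requires $n^2/N\ge1/2$.
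\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:krope}]
The kernel $k$ is positive semidefinite (Pavse et al., 2025). Write $k(x,y)=\langle\psi(x),\psi(y)\rangle$, where $\|\psi(x)\|^2\le H$. Put $m_x=P_x\psi$ and $V_x=P_x\|\psi\|^2-\|m_x\|^2$. Since $\|\psi(x)\|^2=1+\gamma\|m_x\|^2$ and $\gamma\rho P\le\rho$, we have $\E_\rho V_x\le1/\gamma\le2$.

In this proof, let $\iota=\log(5K/\delta)$ and $s_x=4\iota/(n\mu(x))$. Brouwer's theorem gives a deterministic function $v:\X\to[0,H]$ such that
\[
v(x)=\min\{H,\ b(x)+\gamma P_xv\},\qquad
b(x)=\sqrt{s_xHV_x}+\sqrt{s_x\Var_{P_x}v}+3Hs_x,
\]
with $v(x)=H$ when $\mu(x)=0$.

If $v(x)<H$, then $n\mu(x)>12\iota$. By Chernoff's bound, $x$ is then sampled at least $n\mu(x)/2$ times except with probability $e^{-\iota}$. Let $\hat P$ be the empirical chain and $e_x=\sqrt H\|\hat P_x\psi-m_x\|$. The concentration bounds of Appendix~\ref{app:background} show that, with probability at least $1-\delta$, every such $x$ is sampled and satisfies
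\[
e_x+|\hat P_xv-P_xv|\le b(x).
\]

Let $a=\max_{x,y}\{|\hat k-k|(x,y)-v(x)-v(y)\}$. If $a>0$, then a maximizing pair has $v(x),v(y)<H$. Subtracting the two kernel equations at that pair gives
\[
|\hat k-k|(x,y)\le\gamma(e_x+e_y)+\gamma(\hat P_xv+\hat P_yv+a)\le v(x)+v(y)+\gamma a,
\]
which is a contradiction. So $a\le0$, and the average error is at most
\[
2\nu v=2H\,\E_\rho[v-\gamma Pv]\le2H\bar b,\qquad\text{where }\bar b=\E_\rho b .
\]

It remains to bound $\bar b$. Using $\gamma\rho P\le\rho$ once more,
\[
\gamma^2\,\E_\rho\Var_{P_x}v\le\E_\rho\bigl[v^2-(\gamma Pv)^2\bigr]\le2H\bar b .
\]
Also $\E_\rho s_x\le s:=4CK\iota/n$. Cauchy--Schwarz gives $\bar b\le\sqrt{2sH}+\sqrt{8sH\bar b}+3sH$, and hence $\bar b\le2\sqrt{2sH}+14sH$. The assumed sample size makes $2H\bar b\le\varepsilon$.
\end{proof}

\end{document}
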